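# How Long Must a Shortlist Be? Prescreening for Cardinality-Constrained Bilevel Capacity Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capacity expansion under user equilibrium is usually planned by shortlisting candidate links and then optimizing over the shortlist. Guo and Li (2025) observed that the first step can discard good plans, and proposed to optimize over all plans that expand at most $\tau$ links. We ask how long a shortlist must be if it is drawn up before construction costs are known and must contain a $(1+\epsilon)$-optimal plan whatever those costs are. For Bureau of Public Roads travel times and bounded expansion ratios, the required length is bounded independently of the network. In the worst case it is $\Theta(\epsilon^{-2})$ for $\tau\le 2$ and $\epsilon^{-2(\tau-1)+o(1)}$ for every fixed $\tau\ge3$. The upper bound comes from a sampling algorithm, which also finds a globally $(1+\epsilon)$-optimal plan with $(C/\epsilon^2)^\tau$ traffic assignments on any network. Under the Strong Exponential Time Hypothesis, the exponent $2\tau$ cannot be replaced by $(2-\beta)\tau$ for any $\beta>0$. The lower bounds use networks in which selfish travelers carry out a computation.

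## 1 Introduction

In the bilevel capacity expansion problem (BCEP), a planner adds capacity to road links and travelers respond by settling into a user equilibrium (UE). Only a few projects can be built, so planners normally begin with a shortlist of links. Guo and Li (2025) point out that prescreening by local sensitivities overlooks interactions between projects. They replace it with the cardinality-constrained BCEP (CCBCEP), in which any $\tau$ links may be expanded, and compute approximate stationary points of that model.

This leaves open whether the weakness lies in one screening rule or in screening itself. Screening has a use that joint optimization does not replace: it tells the planner which projects are worth costing. The sensitivity ranking tested by Guo and Li is of this kind, since it ignores expansion costs when they are quadratic. We therefore ask:

> How many links must be shortlisted, from traffic data alone, so that the shortlist contains a nearly optimal $\tau$-link plan for every expansion cost function?

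One might expect the answer to grow with the network. A link that is empty today can become a bottleneck after other links are expanded, and every combination of expansions might create a different bottleneck.

### 1.1 Our approach

We give each link a congestion score and prove that changing a few capacities moves the whole score vector by at most a constant times the scores of the changed links. Three results follow, with constants that depend only on the power in the travel time function and the maximum expansion ratio.

1. **Shortlists.** Every network has a shortlist of length $(C/\epsilon^2)^{\max\{1,\tau-1\}}$ that loses at most a factor $1+\epsilon$. The exponent is best possible for every $\tau$ (Theorem 3.2).
2. **Global optimization.** Repeatedly drawing a congested link and expanding it by a random amount finds a $(1+\epsilon)$-optimal CCBCEP plan within $(C/\epsilon^2)^\tau$ traffic assignments (Theorem 4.2).
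3. **Optimality of this rate.** Under the Strong Exponential Time Hypothesis (SETH), no algorithm improves the factor 2 in the exponent $2\tau$ (Theorem 5.4).

The main difficulty in the lower bound is to make each combination of $\tau-1$ expansions congest its own link. Giving each combination its own route fails, because travelers can change routes wherever routes meet. We instead build a hierarchy of traffic streams, in which each stream steers a smaller one by congesting its alternatives.

### 1.2 Related work

Earlier work falls into three groups.

The first concerns algorithms for BCEPs. The methods of Guo and Li (2025) and Tian et al. (2026) guarantee stationarity. Marcotte (1986), Bhaskar et al. (2013) and Gairing et al. (2017) give constant-factor approximations for variants without a cardinality constraint. The latter two rule out approximation schemes for their variants on general networks unless P = NP, and Bhaskar et al. give a scheme for series-parallel networks. We know of no earlier $(1+\epsilon)$-guarantee on general networks whose number of assignments is independent of the network.

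The second concerns link selection. Cianfanelli et al. (2021) use effective resistances to choose a single link under affine travel times. Haas and Bekhor (2016) estimate the value of a set of projects from pairs and triples. Neither bounds the length of a safe shortlist.

The third concerns the stability of equilibria. Our Proposition 3.3 starts from the monotonicity argument of Dafermos and Nagurney (1984). The square-root response of total travel time to perturbations appears in Wu and Möhring (2020), and in sharp network-independent forms in Cheng and Jiang (2026) and Li et al. (2026). That effect explains the base $\epsilon^{-2}$ of our bounds. Our concern is how many links can matter across all sparse plans at once.

We also borrow from other fields. The sampling rule adapts $D^2$-sampling for clustering (Arthur and Vassilvitskii, 2007; Jaiswal et al., 2014), and the shortlist is built by chaining (Dudley, 1967). The two-tree gadget of Section 5.2 resembles lower bounds for fault-tolerant distance preservers (Bodwin et al., 2017). Section 5.3 splits variables into groups as in Pătraşcu and Williams (2010).

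### 1.3 Organization

Section 2 recalls the CCBCEP. Section 3 defines shortlists, states the main theorem and introduces the scores. Section 4 gives the upper bounds and Section 5 the lower bounds. Section 6 concludes, and Appendix A contains the longer proofs.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean norm. The vector $x_B$ agrees with $x$ on the index set $B$ and is zero elsewhere. A *$\delta$-net* of a set $X$ is a subset of $X$ that has a point within distance $\delta$ of each point of $X$. The letter $C$ denotes constants that depend only on the parameters $p$ and $\kappa$ below.

## 2 Problem Setting

A directed network has link set $\mathcal A$ and finitely many origin-destination (OD) pairs with fixed demands. Travelers may use any simple path, and $\mathcal V$ is the polytope of feasible link flows. A *plan* is a vector $y$ with $0\le y_a\le u_a$ for each link $a$. The set of plans with at most $\tau$ positive entries is $\Upsilon_\tau$.

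**Assumption 2.1.** For fixed $p\ge1$ and $\kappa>0$, every link satisfies
$$t_a(y_a,v_a)=t_{a,0}+\alpha_a\Big(\frac{v_a}{c_a+y_a}\Big)^p,\qquad u_a\le\kappa c_a,$$
where $t_{a,0},\alpha_a\ge0$ and $c_a>0$.

The standard Bureau of Public Roads (BPR) function has $p=4$ and $\alpha_a=0.15\,t_{a,0}$. We put $K=1+\kappa$, the largest factor by which a capacity can grow. Section 5.1 shows that some bound on this factor is necessary.

A flow $v\in\mathcal V$ is a UE under $y$ if
$$\langle t(y,v),v'-v\rangle\ge0\qquad\text{for all }v'\in\mathcal V.\tag{1}$$
A UE exists, and all UE flows have the same link times and the same total travel time $T(y)=\langle t(y,v),v\rangle$. Since $\mathcal V$ is compact and (1) passes to limits, $T$ is jointly continuous in $y$ and the link parameters.

The expansion cost $G$ is any nonnegative, nondecreasing, lower semicontinuous function of the plan, so fixed charges are allowed. For a weight $\eta>0$, the problem is
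$$\text{CCBCEP}\qquad\min_{y\in\Upsilon_\tau}\ F^*(y):=T(y)+\eta\,G(y).$$
A *traffic assignment* is one exact solution of (1).

## 3 Our Model

### 3.1 Shortlists

**Definition 3.1.** A set $\hat{\mathcal A}\subseteq\mathcal A$ is a *$(\tau,\epsilon)$-shortlist* if, for every $G$ and $\eta$,
$$\min\{F^*(y):y\in\Upsilon_\tau,\ \operatorname{supp}(y)\subseteq\hat{\mathcal A}\}\le(1+\epsilon)\min_{y\in\Upsilon_\tau}F^*(y).$$
Let $L(\tau,\epsilon)$ be the supremum, over all networks satisfying Assumption 2.1, of the length of a shortest $(\tau,\epsilon)$-shortlist.

If $G$ were known, the support of an optimal plan would serve as a shortlist and the only issue would be computation. Theorems 4.2 and 5.4 address that case.

**Theorem 3.2.** *Let $\tau\ge1$ and $0<\epsilon\le1$. Then:*

*(i) $L(\tau,\epsilon)\le(C/\epsilon^2)^{\max\{1,\tau-1\}}$;*

*(ii) $L(\tau,\epsilon)\ge\lfloor 1/(C\epsilon)\rfloor^2$;*

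*(iii) if $\tau\ge2$, then $L(\tau,\epsilon)\ge\lfloor1/(\Gamma\epsilon^2)\rfloor^{\tau-1}$, where $\Gamma=\exp\big(C\ln^2(\tau\ln(3/\epsilon))\big)$.*

*In particular, for every fixed $\tau$,*
$$\lim_{\epsilon\to0}\frac{\ln L(\tau,\epsilon)}{\ln(1/\epsilon)}=2\max\{1,\tau-1\}.$$

The three parts follow from Theorem 4.4, Proposition 5.2 and Theorem 5.3, respectively.

### 3.2 Properties

Let $v$ be a UE under $y$. The *score* of link $a$ is
$$s_a(y)=\sqrt{\alpha_ac_a}\,\Big(\frac{v_a}{c_a+y_a}\Big)^{(p+1)/2}.$$
The congestion delay $v_a(t_a-t_{a,0})$ on the link equals $(1+y_a/c_a)\,s_a(y)^2$. Hence $\|s(y)\|^2\le T(y)$. In terms of the Beckmann value function $g$ that Guo and Li linearize, $s_a^2=-\frac{p+1}{p}\,c_a\,\partial g/\partial y_a$. Thus we screen with the gradient of $g$, where the usual heuristic uses that of $F^*$.

**Proposition 3.3.** *Let $\lambda=1+\kappa(p+1)(1+2\kappa)^{(p-1)/2}$. For all plans $y$ and $y'$:*

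*(i) $\displaystyle\|s(y)-s(y')\|^2\le(\lambda-1)^2\sum_a\Big(\frac{y_a-y_a'}{\kappa c_a}\Big)^2s_a(y')^2$;*

*(ii) if $y$ and $y'$ agree outside $B\subseteq\mathcal A$, then both $\|s(y)-s(y')\|$ and $\|s_B(y)\|$ are at most $\lambda\|s_B(y')\|$;*

*(iii) $T(y)-T(y')\le2K\,\|s(y)\|\,\|s(y)-s(y')\|$.*

*Proof.* Deferred to Appendix A.1. ∎

If $s(0)=0$, then $T$ is constant and the zero plan is always optimal. Otherwise we choose the unit of time, for the upper bounds, so that $\|s(0)\|=1$. Part (ii) with $B=\mathcal A$ then gives $1/\lambda\le\|s(y)\|\le\lambda$ for every plan. Consequently $T(y)\ge\lambda^{-2}$, and (iii) yields
$$|T(y')-T(y)|\le2K\lambda^3\,\|s(y')-s(y)\|\;T(y).\tag{2}$$

## 4 Solution Algorithm

### 4.1 Idea

Imagine building an unknown target plan one link at a time. If its unbuilt links have small scores, Proposition 3.3 says that they can be omitted. Otherwise, drawing a link according to its squared score has a good chance of finding one of them.

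The expansion level must also be guessed. Higher scores make a link easier to find, but they also call for a more accurate level. We balance the two effects so that each step succeeds with probability at least of order $\epsilon^2$.

### 4.2 Implementation and analysis

#### 4.2.1 Algorithm for the CCBCEP

> **Algorithm 1.** One run of length $k$.
>
> Set $y^0=0$. For $i=0,\dots,k-1$:
>
> - Step (i): Solve the traffic assignment under $y^i$.
> - Step (ii): Draw a link $a$ with probability $s_a(y^i)^2/\|s(y^i)\|^2$. Independently, draw $\xi$ uniformly from $[-1,1]$.
> - Step (iii): Obtain $y^{i+1}$ from $y^i$ by setting entry $a$ to $u_a\max\{\xi,0\}$.
>
> Return the plans $y^0,\dots,y^k\in\Upsilon_k$.

**Proposition 4.1.** *Let $y\in\Upsilon_k$ and $0<\delta\le1$. With probability at least $(\delta^2/(18\lambda^6))^k$, a run of length $k$ returns a plan $y'\le y$ with $\|s(y')-s(y)\|\le\delta$.*

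*Proof.* Deferred to Appendix A.2. ∎

**Theorem 4.2.** *Let $0<\epsilon\le 1$. Perform $\lceil3(72K^2\lambda^{12}/\epsilon^2)^\tau\rceil$ independent runs of length $\tau$, and select the returned plan with the least $F^*$. This uses at most $(C/\epsilon^2)^\tau$ traffic assignments. With probability at least $0.95$, the selected plan is within a factor $1+\epsilon$ of the global optimum of the CCBCEP.*

*Proof.* Apply Proposition 4.1 to an optimal plan $y$ with $\delta=\epsilon/(2K\lambda^3)$. The probability that all runs fail is at most $e^{-3}<0.05$. A successful run returns $y'$ with $G(y')\le G(y)$ and, by (2), $T(y')\le(1+\epsilon)T(y)$. ∎

The runs never consult $G$, so they can be reused when cost estimates change.

#### 4.2.2 Algorithm for prescreening

Proposition 4.1 also limits how many different congestion patterns sparse plans can produce.

**Proposition 4.3.** *Let $k\ge1$, $0<\delta\le1$ and $C_1=144\lambda^6$. Every subset of $s(\Upsilon_k)$ has a $\delta$-net with at most $(C_1/\delta^2)^k$ points.*

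*Proof.* Take $n$ points of the subset at pairwise distances greater than $\delta$. A run returns $k+1$ plans, and the score vector of each is within $\delta/2$ of at most one of these points. Taking expectations and using Proposition 4.1 gives $n(\delta^2/(72\lambda^6))^k\le k+1\le2^k$. A maximal such collection is a $\delta$-net. ∎

If a plan uses a link outside the shortlist, its shortlisted part has at most $\tau-1$ links. It therefore suffices to list every link that can acquire a large score under a plan in $\Upsilon_{\tau-1}$. Listing the large entries of each net point would give the exponent $\tau$. We obtain $\tau-1$ by recording only the entries in which nearby net points differ.

**Theorem 4.4.** *Let $0<\epsilon\le1$ and $k=\max\{1,\tau-1\}$. There is a set $\hat{\mathcal A}$ of at most $(C/\epsilon^2)^k$ links such that*
$$|T(y_{\hat{\mathcal A}})-T(y)|\le\epsilon\,T(y)\qquad\text{for all }y\in\Upsilon_\tau.$$
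*It can be found with probability at least $0.95$ using $(C/\epsilon^2)^k\ln(3/\epsilon)$ traffic assignments.*

*Proof.* Deferred to Appendix A.3. ∎

Since $G(y_{\hat{\mathcal A}})\le G(y)$, this set is a $(\tau,\epsilon)$-shortlist.

## 5 Worst-Case Study

We examine three families of networks. Call a link *indispensable* if it belongs to every $(\tau,\epsilon)$-shortlist.

**Proposition 5.1.** *Let $S$ be a set of at most $\tau-1$ links and let $b\notin S$. Suppose that some plan $y^*$ supported on $S\cup\{b\}$ satisfies*
$$(1+\epsilon)\,T(y^*)<\min\{T(y):\operatorname{supp}(y)\subseteq S\}.\tag{3}$$
*Then $b$ is indispensable.*

*Proof.* Take $\eta=1$, and charge $y_a^2/M$ on the links of $S\cup\{b\}$ and $My_a^2$ on the others. If a shortlist omits $b$, then for every $M$ there is a plan $y^M$ with $y_b^M=0$ and $F^*(y^M)\le(1+\epsilon)T(y^*)+O(1/M)$. Any limit point as $M\to\infty$ is supported on $S$ and contradicts (3). ∎

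The proof does not use the sparsity of $y^M$. Our lower bounds on shortlists therefore hold even if costs are quadratic and the planner may expand all shortlisted links.

**Building blocks.** Every link has $c_a=1$ and $u_a=\kappa$. Let $V$ be a positive integer.

- A *connector* has a constant travel time, called its length.
- A *unit link* has travel time $(v/(1+y))^p$.
- A *switch* is a unit link with an OD pair of demand 1 from its tail to its head.
- The *trunk* has travel time $V^{1-p}(v/(1+y))^p$ and an OD pair of demand $V$ from its tail to its head.

Each unit link, and the trunk, has its own two end nodes. It is the only link leaving its tail and the only link entering its head. The OD pairs just described are therefore *captive*: they have a single route.

Put $P=p2^p$, a Lipschitz constant for $v^p$ on $[0,2]$. If the unexpanded trunk carries $V+w$ with $0\le w\le1$, then
$$V+w\le\text{trunk time}\le V+Pw.\tag{4}$$

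Zero coefficients are only a convenience. By continuity, the strict inequality (3) survives when each zero $t_{a,0}$ or $\alpha_a$ is made slightly positive. Rescaling $c_a$ and $u_a$ together then gives $\alpha_a=0.15\,t_{a,0}$, and adding very slow links makes the network strongly connected.

### 5.1 Bypass network

Fix $d\in(0,1]$ with $K^{-p}(1+d)^p+Pd\le1$. Take the trunk and $V^2$ switches. A main OD pair of demand $d$ can use the trunk or any one switch. The connector leading to each switch has length $V-K^{-p}(1+d)^p$, and all other connectors have length zero.

**Proposition 5.2.** *If $\epsilon<d/(3V)$, all $V^2$ switches are indispensable, for every $\tau\ge1$.*

*Proof.* Under $y=0$, sending the main demand along the trunk is a UE, by (4) and the choice of $d$. Thus $T(0)\ge(V+d)^2+V^2$.

If one switch is fully expanded, sending the main demand through it is a UE in which that demand has travel time $V$. Then $T\le V(V+d)+V^2\le3V^2$, and the saving is at least $dV$. Apply Proposition 5.1 with $S=\emptyset$. ∎

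Taking $V=\lfloor d/(4\epsilon)\rfloor$ proves Theorem 3.2(ii).

A simpler example shows why $\kappa$ must be bounded. Take one OD pair and $n$ parallel unit links with $u_a=n$. Fully expanding any one link divides $T$ by $2^p$, so all $n$ links are indispensable when $\epsilon<1$.

### 5.2 Decoder network

Let $k\ge1$ and let $\ell\ge2$ be even. Set
$$V=2^{\ell/2},\qquad h=k\ell,\qquad R=\lceil\log_2h\rceil,\qquad\mu=\tfrac12(1-K^{-p}),$$
$$\Lambda=\lceil P(h+k+2)/\mu\rceil,\qquad d_j=\Lambda^{-(R+2+j)},\qquad d=d_R,\qquad Q=\Lambda^2/d^p.\tag{5}$$

**Switches.** There are $k$ groups of $V^2$ switches. Within each group, the switches are labeled by the words of $\{0,1\}^\ell$. A word $\sigma\in\{0,1\}^h$, read as $k$ blocks of $\ell$ positions, selects a set $S_\sigma$ with one switch from each group.

**Decoders.** A *decoder* for a nonempty list $I$ of positions has *rank* $j=\lceil\log_2|I|\rceil$. It has its own origin and destination, with demand $d_j$. It has one unit link $b_\omega$, called an *output*, for each $\omega\in\{0,1\}^I$. All its own connectors have length $\Lambda^j$. Its purpose is to send its demand through $b_{\sigma|_I}$ when $S_\sigma$ is expanded.

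- Suppose $I$ is a single position. Connectors lead from the origin to every switch of the group containing that position. From each such switch, a connector leads to $b_0$ or $b_1$, according to the switch's bit in that position. Connectors lead from both outputs to the destination. The *proper routes* are the resulting paths, one for each switch.

- Suppose $|I|\ge2$. Split $I$ into lists $I'$ and $I''$ whose sizes differ by at most one. For every nonempty prefix of $I'$ and of $I''$, create a new decoder, called a *child*. Each child has smaller rank.

  Build a binary tree directed away from the origin, whose nodes are the words of length at most $|I'|$. The edge between a word $\omega$ and its parent consists of a connector, a *gate* and another connector. The gate is the output $b_{\bar\omega}$ of the child for the first $|\omega|$ positions of $I'$, where $\bar\omega$ is $\omega$ with its last bit flipped.

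  Build a second tree in the same way for $I''$, directed toward the destination. Join each leaf $\omega'$ of the first tree to each leaf $\omega''$ of the second by a connector, the output $b_{\omega'\omega''}$ and another connector.

  The *proper routes* follow tree edges and one joining edge. There is one for each output, and each has $|I|$ gates and $2|I|+2$ connectors.

**Main OD pair.** Build the *top decoder*, for the list of all $h$ positions, with all its descendants. Call its destination $q_0$. Add nodes $q_1,\dots,q_k$. Join $q_{r-1}$ to every switch of group $r$, and every such switch to $q_r$, by connectors of length $\Lambda^R$.

Replace the top decoder's OD pair by a *main* pair of demand $d$, from a new node $o$ to $q_k$. Join $o$ to the top decoder's origin by a connector of length $V$. A *bypass* consists of this connector, a proper route of the top decoder, and a passage through one switch of each group.

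Finally, join $o$ to the trunk by a connector of length $\Theta$, and the trunk to $q_k$ by one of length zero. Here
$$\Theta=W+(h+K^{-p})\,d^p+K^{-p}\sum_{r=1}^k(1+\nu_r+d)^p,\qquad W=(2h+2+2k)\Lambda^R,\tag{6}$$
and $\nu_r$ is the total demand of the rank-0 decoders attached to group $r$.

The value of $\Theta$ is chosen so that the main demand leaves the trunk entirely when $S_\sigma$ and the top output $b_\sigma$ are fully expanded. Without $b_\sigma$, a little of it stays and delays all $V$ captive travelers.

**Theorem 5.3.** *Let $\tau=k+1$. If $V\ge2Q^2$ and $\epsilon<1/(2Q^2V)$, then all $V^{2k}$ outputs of the top decoder are indispensable. Consequently, Theorem 3.2(iii) holds.*

*Proof.* Deferred to Appendix A.4. ∎

The proof also shows that these links carry no traffic under any plan near $y=0$. The sensitivity of $T$ to each of them at the status quo is zero.

### 5.3 Formula network

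Replacing the top decoder by a chain of clauses makes the main OD pair test whether $\sigma$ satisfies a Boolean formula. We use the randomized form of SETH (Impagliazzo and Paturi, 2001): for every $\beta>0$ there is a $q$ such that $q$-SAT on $h$ variables has no bounded-error algorithm running in time $O(2^{(1-\beta)h})$.

**Theorem 5.4.** *Fix an integer $p\ge1$ and a rational $\kappa>0$, and assume SETH. There are no constants $\beta\in(0,2)$ and $c_0$ such that, for every fixed $\tau$, a $(1+\epsilon)$-optimal CCBCEP plan can be found with probability $2/3$ in time $O(\epsilon^{-(2-\beta)\tau}N^{c_0})$. Here $N$ is the input length, and the statement holds even for quadratic expansion costs.*

*Proof.* Deferred to Appendix A.5. ∎

## 6 Conclusion

We have measured the cost of separating link selection from capacity allocation.

- Safe prescreening is possible without cost data, with a list whose length does not depend on the network.
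- Interactions between projects raise the worst-case length from order $\epsilon^{-2}$ to $\epsilon^{-2(\tau-1)+o(1)}$. No screening rule achieves a length polynomial in both $\tau$ and $1/\epsilon$.
- The CCBCEP can be solved to within $1+\epsilon$ of global optimality with $(C/\epsilon^2)^\tau$ assignments, and the factor 2 in the exponent is optimal under SETH.

These are worst-case results. The constants are large, we have not tested Algorithm 1 on benchmark networks, and the error is measured against the objective value rather than the saving over the status quo. Two questions remain open: how $L$ grows with $\tau$ when $\epsilon$ is fixed, and whether planar or single-OD networks admit shortlists of polynomial length.

## Appendix A. Omitted Proofs

### A.1 Proof of Proposition 3.3

(i) Let $v$ and $v'$ be UE flows under $y$ and $y'$. Write $z_a=1+y_a/c_a$ and $x_a=v_a/(c_az_a)$, and likewise with primes. Adding the two instances of (1) gives
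$$\sum_a\alpha_ac_a\,(x_a^p-x_a'^p)(z_ax_a-z_a'x_a')\le0.\tag{7}$$

Fix a link and drop its subscript. Put $\Delta=|z-z'|\le\kappa$ and $E=(x^p-x'^p)(x-x')\ge0$. Since $zx-z'x'=z(x-x')+(z-z')x'$ and $z\ge1$,
$$(x^p-x'^p)(zx-z'x')\ge E-\Delta x'\,|x^p-x'^p|.$$
If $|x-x'|\ge2\Delta x'$, the subtracted term is at most $E/2$. Otherwise $x\le(1+2\kappa)x'$, and the mean value theorem bounds that term by $2p(1+2\kappa)^{p-1}\Delta^2x'^{p+1}$. Hence (7) implies
$$\sum_a\alpha_ac_aE_a\le4p(1+2\kappa)^{p-1}\sum_a\Delta_a^2\,s_a(y')^2.$$
By the Cauchy–Schwarz inequality,
$$\big(x^{(p+1)/2}-x'^{(p+1)/2}\big)^2=\frac{(p+1)^2}{4}\Big(\int_{x'}^xw^{(p-1)/2}\,dw\Big)^2\le\frac{(p+1)^2}{4p}\,E.$$
The last two displays prove (i).

(ii) Part (i) gives $\|s(y)-s(y')\|\le(\lambda-1)\|s_B(y')\|$. The second bound follows from the triangle inequality.

(iii) By (1),
$$T(y)-T(y')\le\langle t(y,v)-t(y',v'),v'\rangle=\sum_a\alpha_ac_az_a'x_a'\,(x_a^p-x_a'^p).$$
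Terms with $x_a\le x_a'$ are nonpositive. Every other term is at most $K(s_a(y)^2-s_a(y')^2)\le2Ks_a(y)\,|s_a(y)-s_a(y')|$. The Cauchy–Schwarz inequality finishes the proof. ∎

### A.2 Proof of Proposition 4.1

Put $\theta=\delta/(3\lambda^2)$ and $B_0=\operatorname{supp}(y)$. Given $B_i$, let $r_i=\|s_{B_i}(y^i)\|$. If $r_i>\theta$, call iteration $i$ *good* when it draws a link $a_i\in B_i$ and a number
$$\xi\in\Big[\frac{y_{a_i}}{u_{a_i}}-\frac{\theta^2}{r_i^2},\ \frac{y_{a_i}}{u_{a_i}}\Big]\subseteq[-1,1].$$
In that case set $B_{i+1}=B_i\setminus\{a_i\}$. Given the past, the iteration is good with probability
$$\frac{r_i^2}{\|s(y^i)\|^2}\cdot\frac{\theta^2}{2r_i^2}\ge\frac{\theta^2}{2\lambda^2}=\frac{\delta^2}{18\lambda^6}.$$

At most $k$ good iterations can occur. With the claimed probability, therefore, all iterations are good until the first index $m\le k$ with $r_m\le\theta$. Let $y'=y^m$. Then $y'\le y$, and
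$$\sum_a\Big(\frac{y_a-y_a'}{\kappa c_a}\Big)^2s_a(y')^2\le\theta^2+\sum_{i<m}\Big(\frac{\theta}{r_i}\Big)^4s_{a_i}(y')^2.\tag{8}$$

Group the indices $i<m$ by the integer $l\ge0$ for which $2^l\theta<r_i\le2^{l+1}\theta$. If $i$ is the first index of a group, all links of that group lie in $B_i$. The plans $y'$ and $y^i$ agree outside $B_i$, so Proposition 3.3(ii) gives $\|s_{B_i}(y')\|^2\le\lambda^24^{l+1}\theta^2$. The right side of (8) is thus at most
$$\theta^2+\sum_{l\ge0}16^{-l}\lambda^24^{l+1}\theta^2=\Big(1+\frac{16}{3}\lambda^2\Big)\theta^2\le9\lambda^2\theta^2.$$
Proposition 3.3(i) now gives $\|s(y)-s(y')\|\le3\lambda^2\theta=\delta$. ∎

### A.3 Proof of Theorem 4.4

Put $\delta=\epsilon/(10K\lambda^4)$. Let $X$ be the set of score vectors of all plans returned by
$$\big\lceil(72\lambda^6/\delta^2)^k\,\ln\big(20(4C_1/\delta^2)^k\big)\big\rceil$$
runs of length $k$. Take a $(\delta/2)$-net of $s(\Upsilon_k)$ from Proposition 4.3, and apply Proposition 4.1 with accuracy $\delta/2$ to each of its points. By a union bound, $X$ is a $\delta$-net of $s(\Upsilon_k)$ with probability at least $0.95$. Assume that it is.

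We construct $\hat{\mathcal A}$ from $X$ so that
$$\|q_B\|\le4\delta\qquad\text{whenever }q\in X,\quad B\cap\hat{\mathcal A}=\emptyset,\quad|B|\le\tau.\tag{9}$$
To see that this suffices, take $y\in\Upsilon_\tau$ and let $y'=y_{\hat{\mathcal A}}$ and $B=\operatorname{supp}(y)\setminus\hat{\mathcal A}$. If $B$ is empty there is nothing to prove. Otherwise $y'\in\Upsilon_k$, so $\|s_B(y')\|\le5\delta$. Proposition 3.3(ii) and (2) then give $|T(y')-T(y)|\le10K\lambda^4\delta\,T(y)=\epsilon T(y)$.

*Case $k=1$.* Let $\hat{\mathcal A}$ consist of the links $b$ with $q_b>\delta$ for some $q\in X$. Since $\tau\le2$, (9) holds.

For each link $a$, let $\gamma^a(\xi)$ be the score vector when only $a$ is expanded, by $\xi u_a$, where $0\le\xi\le1$. By Proposition 3.3(i) and (ii), this curve is Lipschitz with constant $\lambda^2s_a(0)$. Applying the Cauchy–Schwarz inequality to each coordinate gives
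$$\sum_b\max_{y\in\Upsilon_1}\big(s_b(y)-s_b(0)\big)^2\le\sum_a\int_0^1\|\dot\gamma^a(\xi)\|^2\,d\xi\le\lambda^4.$$
Hence $\sum_b\max_{y\in\Upsilon_1}s_b(y)^2\le(1+\lambda^2)^2$, and $|\hat{\mathcal A}|\le(1+\lambda^2)^2/\delta^2$.

*Case $k\ge2$.* Let $J$ be the least integer with $2^{-J}\le\delta$. For $0\le j\le J$, take a $2^{-j}$-net $X_j$ of $X$ with at most $(C_14^j)^k$ points. For $q\in X_j$ with $j\ge1$, let $\pi_j(q)$ be a nearest point of $X_{j-1}$, and put $\pi_0(q)=0$. In all cases $\|q-\pi_j(q)\|\le2\lambda\,2^{-j}$.

Put a link $a$ in $\hat{\mathcal A}$ if, for some $j$ and some $q\in X_j$,
$$|q_a-\pi_j(q)_a|>\theta_j:=\frac{\delta}{\sqrt\tau}\Big(\frac23\Big)^{J-j}.$$
Any $q\in X$ is within $\delta$ of a point of $X_J$. Following $\pi_J,\dots,\pi_0$ from that point to zero gives $\|q_B\|\le\delta+\sqrt\tau\sum_j\theta_j\le4\delta$, which is (9).

Each point of $X_j$ contributes at most $4\lambda^24^{-j}/\theta_j^2$ links. Therefore
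$$|\hat{\mathcal A}|\le\frac{4\lambda^2\tau}{\delta^2}\,C_1^k\,4^{J(k-1)}\sum_{j=0}^J\Big(\frac{9}{4^k}\Big)^{J-j}\le3\lambda^2\tau\Big(\frac{4C_1}{\delta^2}\Big)^k,$$
using $9/4^k\le9/16$ and $4^J\le4/\delta^2$. Since $\tau\le2^k$, this has the required form. ∎

### A.4 Proof of Theorem 5.3

Each decoder has at most $h$ children, so there are at most $(h+1)^R\le\Lambda^R$ decoders. The total noncaptive demand is thus at most $\Lambda^{-2}$, and every unit link carries at most 2. By (5),
$$P(h+k+2)\le\mu\Lambda\qquad\text{and}\qquad(2+2^p)(h+k+2)<\Lambda.\tag{10}$$
In particular, a proper route of a rank-$j$ decoder always takes less than $\Lambda^{j+1}$, and $\Theta<\Lambda^{R+1}$.

**Step 1: At a UE under any plan, each non-top decoder uses only proper routes, and the main pair uses only bypasses and the trunk route.**

We first observe:

$(*)$ A walk that leaves an output of a non-top decoder $D$ by a connector of $D$ afterwards uses no connectors except those of $D$ and its descendants.

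For rank 0, the walk stops at the destination of $D$, which has no outgoing link. For higher rank, it enters the second tree. It then either follows that tree toward the destination or leaves a gate by a child's connector, and induction applies.

Let $D$ be a non-top decoder of rank $j\ge1$. Every route for its OD pair ends with a connector of $D$. By $(*)$, such a route cannot leave a gate by a child's connector. The only other way to depart from a proper route is to leave an output of $D$ by a connector of its parent. That connector has length at least $\Lambda^{j+1}$, so the route is not shortest.

For a rank-0 decoder, a shortest route uses only connectors of rank-0 decoders, because all other reachable connectors have length at least $\Lambda$. It therefore passes a switch, an output of some rank-0 decoder, and that decoder's destination. So it is proper.

Finally, trace a main route that avoids the trunk backward from $q_k$. For $r\ge1$, it enters $q_r$ from a switch of group $r$. It enters that switch from $q_{r-1}$, because the origins of rank-0 decoders have no incoming links. By $(*)$, its part between the top decoder's origin and $q_0$ is proper. The route is therefore a bypass.

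**Step 2: Decoding.** Call a plan *tuned to $\sigma$* if it expands nothing except $S_\sigma$ and possibly top outputs, and if $(1+y_a)^{-p}\le1-\mu$ for all $a\in S_\sigma$. We claim that, under such a plan, all flow on the proper routes of a decoder for $I$ uses its output $b_{\sigma|_I}$. We also claim that noncaptive flow uses no switch outside $S_\sigma$.

A switch outside $S_\sigma$ takes time at least 1. A switch in $S_\sigma$ takes at most $1-\mu+P\Lambda^{-2}$, and any output takes at most $\Lambda^{-2}$. By (10), the last two bounds sum to less than 1. This proves the claim for switches and for rank 0.

Now consider a decoder of rank $j\ge1$, and assume the claim for its children. All its proper routes have the same total connector length. On the route through $b_{\sigma|_I}$, no gate carries a child's flow, so each gate carries at most $d_j$. The output carries at most $2d_j$, including the parent's flow. The unit links of this route thus take at most
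$$(h+2^p)\,d_j^p<\Lambda^pd_j^p=d_{j-1}^p.$$
The label of any other proper route differs from $\sigma$ on $I'$ or $I''$. At the first differing position of that list, its gate carries the entire demand of a child, which is at least $d_{j-1}$. That route is strictly slower, and the claim follows.

**Step 3: The flow left on the trunk.** Let $w$ be the main pair's flow on the trunk. When the trunk is unexpanded, (4) shows that the trunk route takes between $V+\Theta+w$ and $V+\Theta+Pw$.

(a) *If $S_\sigma$ and $b_\sigma$ are fully expanded, and nothing else is, then $w=0$.* By Step 2 and (6), the bypass through these links takes at most $V+\Theta$.

(b) *If all switches of some group have $(1+y_a)^{-p}>1-\mu$, then $w=d$.* Every switch takes at least $K^{-p}$, and $1-\mu=K^{-p}+\mu$. So every bypass takes at least $V+W+kK^{-p}+\mu$. By (6), the trunk route takes at most
$$V+\Theta+Pd\le V+W+kK^{-p}+P(h+k+2)\Lambda^{-2},$$
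which is smaller by (10). This case includes all plans near $y=0$.

(c) *If a plan is tuned to $\sigma$ and supported on $S_\sigma$, then $w\ge1/Q$.* Suppose $w<1/Q$. Since $1/Q<d$, the bypass through $b_\sigma$ carries $d-w>0$. Its travel time is
$$V+W+(h+1)(d-w)^p+\sum_{r=1}^k\Big(\frac{1+\nu_r+d-w}{1+y_{a_r}}\Big)^p,$$
where $a_r$ is the selected switch of group $r$. By (6), this is at least $V+\Theta+2\mu d^p-P(h+k+1)w$. By (5) and (10), $P(h+k+2)w<2\mu d^p$. The used bypass is therefore slower than the trunk route, a contradiction.

**Step 4: Total travel times.** Put $T_0=V^2+d(V+\Theta)+k(V^2-1)$. In case (a), the captive travelers on the $k$ expanded switches contribute at most $k$. The non-top decoders contribute at most $\Lambda^R$. Hence
$$T\le T_0+k+\Lambda^R\le T_0+Q-k.\tag{11}$$

Every plan supported on $S_\sigma$ falls under (b) or (c), so it has $w\ge1/Q$. The trunk then takes at least $V+1/Q$, the main pair takes at least $V+\Theta$, and at least $k(V^2-1)$ switches take at least 1. Hence
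$$T\ge T_0+V/Q.\tag{12}$$

If $V\ge2Q^2$, then $V/Q-Q\ge V/(2Q)$. Also $d\Theta\le1$, so $T_0+Q\le(k+2)V^2\le QV^2$. It follows that
$$(1+\epsilon)(T_0+Q)<T_0+V/Q\qquad\text{whenever }\epsilon<\frac1{2Q^2V}.\tag{13}$$
By Proposition 5.1, each of the $2^h=V^{2k}$ links $b_\sigma$ is indispensable.

**Step 5: Choice of parameters.** Given $\tau=k+1$ and $\epsilon$, let $\bar Q$ be the value of $Q$ for $\ell=2\lceil\log_2(2/\epsilon)\rceil$. By (5), $Q$ is nondecreasing in $\ell$ and $\ln Q=O(\ln^2h)$. Thus $64\bar Q^8\le\Gamma$ for a suitable constant $C$.

If $\Gamma\epsilon^2>1$, the asserted bound is zero. Otherwise, let $V$ be the largest power of 2 strictly below $1/(2\bar Q^2\epsilon)$, and use $\ell=2\log_2V$. Then $Q\le\bar Q$ and
$$V\ge\frac{1}{4\bar Q^2\epsilon}\ge2\bar Q^2.$$
Both hypotheses of the theorem hold, and $V^2\ge1/(\Gamma\epsilon^2)$. This proves Theorem 3.2(iii). ∎

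### A.5 Proof of Theorem 5.4

Suppose that $\beta$ and $c_0$ exist, and fix a positive integer $\tau=k\ge4c_0/\beta$. Take a $q$-CNF formula with $m$ distinct clauses on $h=k\ell$ variables, padded so that $\ell$ is even. Let $H$ be $h$ plus the number of literal occurrences. For fixed $q$, $H$ is polynomial in $h$.

Use the network of Section 5.2 with the following changes.

- Set $R=1$ and $\Lambda=\lceil P(H+k+2)/\mu\rceil$. Define $d_0$, $d=d_1$ and $Q$ by (5).
- Replace the top decoder by $m$ stages in series, ending at $q_0$. Stage $i$ has one parallel branch for each literal of clause $i$. A branch is a gate between two connectors of length $\Lambda$. The gate is an output of a new rank-0 decoder for the literal's variable, namely the output labeled by the value that makes the literal false.
- Set $W=(2m+2k)\Lambda$ and $\Theta=W+md^p+K^{-p}\sum_r(1+\nu_r+d)^p$.
- Allow only switches to be expanded. Take $G(y)=\sum_ay_a^2$ and $\eta=\kappa^{-2}$, so that $\eta G\le k$ on $\Upsilon_k$.

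The inequalities (10) hold with $H$ in place of $h$, and the noncaptive demand is again at most $\Lambda^{-2}$. Step 1, the claims of Step 2 for switches and rank 0, and Step 3(b) of Appendix A.4 apply as before. There are three cases to consider.

*$S_\sigma$ is fully expanded and $\sigma$ satisfies the formula.* A bypass through true literals meets no decoder flow on its gates. It takes at most $V+\Theta$, so $w=0$. As in (11), $F^*\le T_0+Q$.

*A plan in $\Upsilon_k$ is tuned to no word.* Since at most $k$ switches are expanded, some group satisfies the hypothesis of Step 3(b). Hence $w=d$.

*A plan is tuned to a word that violates a clause.* Every bypass contains a gate with flow at least $d_0$, and $d_0^p\ge(m+1)d^p$. Any used bypass therefore takes at least $V+\Theta+d^p-kPw$. If $w<1/Q$, this exceeds $V+\Theta+Pw$, which is impossible. Hence $w\ge1/Q$.

In the last two cases, (12) gives $F^*\ge T_0+V/Q$.

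Now $Q$ is polynomial in $h$ and $V=2^{h/(2k)}$, so $V\ge2Q^2$ for large $h$. Take $\epsilon=1/(4Q^2V)$. If the formula is satisfiable, (13) shows that every $(1+\epsilon)$-optimal plan is tuned to a satisfying assignment. This assignment can be read from the support and checked.

The instance has rational data and can be written in time $2^{h/k}\operatorname{poly}(h)$. The assumed algorithm therefore decides $q$-SAT with bounded error in time
$$2^{(1-\beta/2+c_0/k)h}\operatorname{poly}(h)\le2^{(1-\beta/4)h}\operatorname{poly}(h),$$
where we have taken $c_0\ge1$ without loss of generality. The exponent does not depend on $q$, contradicting SETH. ∎
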